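# SMOOTH CONVEX EXACT AUXILIARY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical exact penalty function of a convex program is not differentiable, and the known differentiable ones are in general not convex. We show that a function computed from the data at a single point can be exact, smooth and convex at once. Let a convex program have $C^4$ data, a saddle point of the Lagrange function and a bounded solution set. Then an explicit formula in $x$ and in the values and gradients of the data gives a convex function on $R^n$, with a locally Lipschitz gradient, whose minimizers are precisely the solutions. Its parameters have to satisfy only one-sided bounds, and its evaluation is a concave maximization over the multipliers. For $C^{5s+9}$ data, a formula with higher derivatives gives a convex exact function of class $C^s$. For continuous formulas whose parameters are chosen from bounds on the problem, three restrictions are shown to be necessary: the bounds must involve more than three derivatives, the formula must contain $x$ explicitly, and arbitrary unbounded solution sets cannot be admitted.

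**Key words:** convex programming, exact auxiliary function, differentiable exact penalty function, saddle point, Glaeser inequality.

**1. Introduction.** Consider the convex programming problem

$$\text{minimize } f(x) \text{ subject to } g(x)\le 0,\quad x\in R^n, \tag{1}$$

where $f$ and the $m$ components of $g$ are convex on $R^n$. Let $X_*$ be its solution set and $f_*$ its optimal value. Our standing assumption is that the Lagrange function $L(x,w)=f(x)+\langle w,g(x)\rangle$ has a saddle point $[x_*,w_*]$ with $w_*\in R^m_+$:

$$L(x_*,w)\le L(x_*,w_*)=f_*\le L(x,w_*)\quad \forall x\in R^n,\ \forall w\in R^m_+. \tag{2}$$

Following Evtushenko and Zhadan (1990), we call $H(x,y)$ an *exact auxiliary function* (EAF) on $R^n\times Y$ if, for every $y\in Y$, the global minimizers of $H(\cdot,y)$ form the set $X_*$. Their aim was to replace a constrained problem by one easy unconstrained minimization, with $Y$ so wide that a suitable $y$ is not hard to find. Unconstrained minimization is best understood for smooth convex functions, so we ask whether an EAF can be smooth and convex. The question makes sense only if the information used to compute $H$ is limited.

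**Definition.** The function $H$ is given by a *formula of order* $k$ if

$$H(x,y)=\mathcal R\big(x,\,j^kf(x),\,j^kg(x),\,y\big),$$

where $j^k$ lists the value and the partial derivatives up to order $k$, and $\mathcal R$ is the same for all problems with given $n$ and $m$.

The basic EAF is the penalty function of Eremin (1967) and Zangwill (1967),

$$p(x)=f(x)+c|g_+(x)|=\max_{w\in W}L(x,w),\qquad W=\{w\in R^m_+ : |w|\le c\}. \tag{3}$$

Here $|\cdot|$ is the Euclidean norm and $g_+$ is the positive part of $g$. By (2), $p\ge f_*+(c-|w_*|)|g_+|$. Hence for $c>|w_*|$ the minimum of $p$ equals $f_*$ and is attained exactly on $X_*$.

The function $p$ is convex, but exact functions of this type are in general not differentiable (Bertsekas, 1975). Smooth convex substitutes, such as the function of Morrison (1968) or the augmented Lagrangian, are in general exact only when the parameter equals $f_*$ or a multiplier. The envelope of Moreau (1965), applied to $p$, is exact, convex and smooth, but each of its values is a nonlinear problem of the same kind as (1).

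Differentiable exact functions of order one were constructed by Fletcher (1973), Glad and Polak (1979), and Di Pillo and Grippo (1985); see also Andreani, Fukuda and Silva (2013) and Dolgopolik (2017). They rely on linear independence conditions and are in general not convex, even for convex problems. Convexity is known in special cases. The forward-backward envelope is convex when the smooth term is a convex quadratic (Patrinos, Stella and Bemporad, 2014). Srivastava and Cortés (2021) give sufficient conditions for problems with linear equality constraints. We know of no earlier formula that is exact, convex and differentiable for general smooth convex programs.

Section 2 gives such a formula. It needs neither strong convexity nor any regularity of the constraints beyond (2). Section 3 raises the smoothness to any finite order, and Section 4 shows which restrictions cannot be removed.

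We start from the penalized Wolfe dual $L-\mathrm{const}\cdot|\nabla_xL|^2$ of Han and Mangasarian (1983), whose maximum over the multipliers is close to the function of Fletcher (1973). The main new step is to make the coefficient a *concave function of $x$*. An inequality of Glaeser (1963) then shows that the curvature of the coefficient absorbs the third derivatives which otherwise destroy convexity.

We write $B_r=\{x: |x|\le r\}$, and $\|D^l\varphi\|$ for the norm of the $l$-th derivative as a multilinear form. We fix a convex $C^\infty$ function $\beta$ on $R^1$ with $\beta(u)=u_+$ for $|u|\ge 1/2$. It satisfies $\beta(u)\ge u_+$ and $0\le\beta'\le1$.

**2. Convex EAF with a Lipschitz gradient.** Subtracting a small multiple of the squared gradient does not preserve convexity. For $\varphi(x)=x+x^4$, the second derivative of $\varphi-\varepsilon(\varphi')^2$ is $-48\varepsilon x+O(x^2)$, which changes sign for every $\varepsilon>0$. To repair this, fix $r>0$ and introduce the weight

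$$\omega(x)=1-\frac{|x|^2}{8r^2}. \tag{4}$$

On $B_{2r}$ we have $1/2\le\omega\le1$, $|\nabla\omega|\le 1/(2r)$ and $D^2\omega=-I/(4r^2)$.

**Lemma 1.** Let $\varphi\in C^4$ be convex, with $\|D^2\varphi\|\le M$ and $\|D^4\varphi\|\le M/r^2$ on $B_{3r}$. Then on $B_{2r}$

$$D^2\big(\omega|\nabla\varphi|^2\big)\preceq 27M\,D^2\varphi,\qquad \|D^3\varphi\|\le \frac{3M}{2r}. \tag{5}$$

**Proof.** Fix a unit vector $v$ and put $a(x)=D^2\varphi(x)[v,v]$. On $B_{3r}$ we have $0\le a\le M$ and $\|D^2a\|\le M/r^2$. For $x\in B_{2r}$ and $0<h\le r$, Taylor's formula gives

$$0\le a(x)-h|\nabla a(x)|+\frac{Mh^2}{2r^2}.$$

Take $h=r\sqrt{a(x)/M}$, or let $h\to0$ if $a(x)=0$. This yields Glaeser's inequality in the form

$$|\nabla a|\le\frac{3}{2r}\sqrt{Ma}, \tag{6}$$

and the second part of (5) follows.

Since $0\preceq D^2\varphi\preceq MI$, we also have $|D^2\varphi\,v|^2\le Ma$. Put $u=|\nabla\varphi|/r$. The second derivative of $\omega|\nabla\varphi|^2$ in the direction $v$ equals

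$$-\frac{u^2}{4}+4\langle\nabla\omega,v\rangle\langle\nabla\varphi,D^2\varphi\,v\rangle+2\omega\langle\nabla\varphi,\nabla a\rangle+2\omega|D^2\varphi\,v|^2 .$$

By (6) this does not exceed $-u^2/4+5u\sqrt{Ma}+2Ma\le27Ma$. The lemma is proved.

Let $y=[c,r,\varepsilon]$ have positive components. We use a second concave weight $\sigma(w)=2-|w|^2/c^2$, which lies between 1 and 2 on $W$. For $x\in B_{2r}$ define

$$E(x)=\max_{w\in W}\Psi(x,w),\qquad \Psi(x,w)=L(x,w)-\frac{\varepsilon\,\omega(x)}{2\sigma(w)}\,|\nabla_xL(x,w)|^2. \tag{7}$$

The weight $\omega$ will make $E$ convex. The weight $\sigma$ will make it differentiable, even when the multipliers are not unique.

To pass from a ball to $R^n$, take an even $C^\infty$ probability density $\nu$ on $R^m$ supported in $|u|\le1/c$, and put

$$S(x)=f(x)+c\int|(g(x)+u)_+|\,\nu(u)\,du,\qquad Q(x)=S(x)-2+\beta\big(8|x|^2/r^2-9\big).$$

These functions are convex, are as smooth as the data, and are given by formulas of order zero. Also $p\le S\le p+1$. For a function $E$ on an open ball $\Omega\supset B_{3r/2}$, set

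$$H(x,y)=\begin{cases}E(x)+\beta\big(Q(x)-E(x)\big), & x\in\Omega,\\ Q(x), & x\notin\Omega.\end{cases} \tag{8}$$

**Lemma 2.** Let $c>|w_*|$ and $X_*\subset B_r$. Let $E$ be any convex function on $\Omega$ such that $f_*\le E\le p+1$, with $E=f_*$ exactly on $X_*$. Then (8) is convex on $R^n$ and its set of minimizers is $X_*$. It coincides with $E$ near $X_*$ and with $Q$ outside $B_{3r/2}$.

**Proof.** If $|x|\ge3r/2$, then $Q\ge p+7$, so $H=Q>f_*$. The function $[a,b]\mapsto a+\beta(b-a)$ is convex and nondecreasing in both arguments. Thus $H$ is convex near every point, and hence on $R^n$. On $\Omega$ we have $H\ge E$. On $X_*$ we have $Q-E\le-1$, so $H=E$ in a neighbourhood of $X_*$. The lemma is proved.

Let $M=M(c,r)$ be the least number such that

$$\|D_x^2L(x,w)\|\le M,\qquad \|D_x^4L(x,w)\|\le M/r^2$$

for all $x\in B_{6r}$ and all $w\in R^m$ with $|w|\le c$. Define

$$Y=\{[c,r,\varepsilon] : c>|w_*|,\ X_*\subset B_r,\ 27\varepsilon M(c,r)\le1\}. \tag{9}$$

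**Theorem 1.** Let $f,g\in C^4$, let $X_*$ be bounded, and let $\Omega$ be the interior of $B_{2r}$. Then (7), (8) is a continuous formula of order one which defines an EAF on $R^n\times Y$. For every $y\in Y$ the function $H(\cdot,y)$ is convex and has a locally Lipschitz gradient. Moreover, the following statements hold on $\Omega$.

a) $E$ is convex. If $f$ is strongly convex with modulus $\mu$, then $E$ is strongly convex with modulus $\mu/2$.

b) If $\bar w$ is a maximizer in (7) and $\xi=x-\varepsilon\omega(x)\nabla_xL(x,\bar w)/\sigma(\bar w)$, then

$$f_*\le p(\xi)\le E(x)-\frac{|\xi-x|^2}{4\varepsilon}. \tag{10}$$

c) $\nabla E(x)=\nabla_x\Psi(x,\bar w)$, and $\nabla E$ is Lipschitz with constant $C/\varepsilon$, where $C$ is an absolute constant.

**Proof.** The expression (7) is a maximum over a fixed compact set, so it is continuous in $x$ and in the values and gradients of the data. The same then holds for (8).

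Let $w\in W$. Since $27M\varepsilon/\sigma(w)\le1$, Lemma 1 applied to $L(\cdot,w)$ gives

$$D_x^2\Psi(x,w)\succeq\tfrac12D_x^2L(x,w).$$

Taking the maximum over $w$ proves a). The convex function $\Psi(\cdot,w_*)$ has value $f_*$ and zero gradient at $x_*$. Together with $\Psi\le L$, this gives

$$f_*\le E\le p. \tag{11}$$

To prove b), introduce

$$K(x,\zeta,w)=L(x,w)+\langle\nabla_xL(x,w),\zeta-x\rangle+\frac{\sigma(w)}{2\varepsilon\omega(x)}|\zeta-x|^2 .$$

This function is concave in $w$ and strongly convex in $\zeta$ with modulus $1/(\varepsilon\omega(x))$. Its minimum over $\zeta$ is $\Psi(x,w)$. By the minimax theorem, $[\xi,\bar w]$ is a saddle point of $K(x,\cdot,\cdot)$ on $R^n\times W$, and

$$E(x)=\min_\zeta\max_{w\in W}K(x,\zeta,w)=\max_{w\in W}K(x,\xi,w). \tag{12}$$

Convexity of $L(\cdot,w)$ implies

$$\max_{w\in W}K(x,x_*,w)\le f_*+\frac{|x_*-x|^2}{\varepsilon\omega(x)}.$$

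Strong convexity in $\zeta$ and (11) now give $|\xi-x_*|^2\le2|x-x_*|^2\le18r^2$. Hence $\xi\in B_{6r}$, and the bound on $D_x^2L$ holds on the segment $[x,\xi]$. Therefore

$$L(\xi,w)\le K(x,\xi,w)-\Big(\frac1{2\varepsilon}-\frac M2\Big)|\xi-x|^2\quad\forall w\in W.$$

Maximizing over $w$ we obtain (10). If $E(x)=f_*$, then (10) forces $x=\xi\in X_*$. Conversely, $E=f_*$ on $X_*$ by (11).

To prove c), fix $x$, $\xi$, $\bar w$, and let $C$ denote absolute constants. For $x'\in\Omega$ put

$$k(x',w)=K(x',\xi,w),\qquad N(x')=\frac{|\xi-x'|^2}{2\varepsilon\omega(x')}.$$

Since $|\xi-x'|\le8r$, we have $|\nabla N(x')|\le C|\xi-x'|/\varepsilon$ and $\|D^2N\|\le C/\varepsilon$. The gradient of $k$ in $x'$ is

$$\nabla k(x',w)=D_x^2L(x',w)(\xi-x')+\sigma(w)\nabla N(x').$$

By the second part of (5), the Hessian of $k$ in $x'$ has norm at most $C/\varepsilon$.

Put $u=|\xi-x|\,|w-\bar w|/c$. As functions of $w$, the matrix $D_x^2L$ is Lipschitz with constant $M/c$, and $\sigma$ is Lipschitz on $W$ with constant $2/c$. Thus

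$$|\nabla k(x,w)-\nabla k(x,\bar w)|\le Cu/\varepsilon.$$

The function $k(x,\cdot)$ is quadratic with leading part $-N(x)|w|^2/c^2$, and $\bar w$ maximizes it on $W$. Thus

$$k(x,w)\le E(x)-\frac{u^2}{2\varepsilon}.$$

Write $v=x'-x$ and apply the first equality of (12) at $x'$. We get

$$\begin{aligned}E(x')&\le\max_{w\in W}k(x',w)\\ &\le E(x)+\langle\nabla k(x,\bar w),v\rangle+\frac1\varepsilon\max_{u\ge0}\Big(C|v|^2+Cu|v|-\frac{u^2}2\Big)\\ &= E(x)+\langle\nabla k(x,\bar w),v\rangle+\frac{C'}{\varepsilon}|v|^2 .\end{aligned}$$

Such a bound holds at every $x\in\Omega$. Hence both $E$ and $C'|x|^2/\varepsilon-E$ are convex, so $E$ is differentiable and $\nabla E$ is Lipschitz with constant $2C'/\varepsilon$. The formula for $\nabla E$ holds because $E\ge\Psi(\cdot,\bar w)$, with equality at $x$.

The statements about $H$ now follow from Lemma 2. This completes the proof.

The function $\Psi$ is concave in $w$, being a minimum of concave functions. One value of $E$ therefore costs one evaluation of the data and their gradients, and one explicit concave maximization in $m$ variables. The gradient of $E$ costs one additional Hessian-vector product.

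Methods of smooth convex minimization apply to $E$ without change, and (10) converts their output into approximate solutions of (1). For example, $i$ steps of the fast gradient method of Nesterov (2005) on $B_r$ give

$$p(\xi)-f_*\le \frac{Cr^2}{\varepsilon i^2}.$$

A rate $O(i^{-2})$ is known for methods designed specially for (1); see Zhang and Lan (2022).

If $X_*$ only meets $B_r$, the same proof shows that the minimizers of $H$ lie in $X_*$ and include $X_*\cap B_r$. So a solution can be found in this way even when $X_*$ is unbounded.

Lemma 1 also makes the forward-backward envelope convex. Let $f$ satisfy the assumptions of the lemma, let $27\varepsilon M\le1$, and let $\theta$ be any closed proper convex function. Consider

$$\min_\zeta\Big\{f(x)+\langle\nabla f(x),\zeta-x\rangle+\theta(\zeta)+\frac{|\zeta-x|^2}{2\varepsilon\omega(x)}\Big\}.$$

By Fenchel duality this equals $\sup_w\{\varphi_w-\varepsilon\omega|\nabla\varphi_w|^2/2\}$, where $\varphi_w=f+\langle w,\cdot\rangle-\theta^*(w)$. Hence it is convex on $B_{2r}$.

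**3. Convex EAF of higher smoothness.** The weight $\omega$ can also create a margin of strict convexity at every point outside $X_*$. This margin permits two further operations: replacing the data by Taylor polynomials, and smoothing on a scale that shrinks near $X_*$. The different scales are joined in the manner of Whitney (1934).

Azagra and Ferrera (2002) showed that every closed convex set in $R^n$ is the set of minimizers of a smooth convex function. The difficulty here is that neither $X_*$ nor $f_*$ is available to the formula.

**Theorem 2.** For every integer $s\ge2$ there is a formula $H(x,y)$ of order $4s+9$, with $y=[c,r,\varepsilon]$, which has the following property. Let $f,g\in C^{5s+9}$, $c>|w_*|$ and $X_*\subset B_r$. Then for $0<\varepsilon\le\varepsilon_0$ the function $H(\cdot,y)$ is convex, belongs to $C^s(R^n)$, and has $X_*$ as its set of minimizers. The number $\varepsilon_0>0$ depends only on $n,m,s,c,r$ and on a bound for the derivatives of $f,g$ of orders $1,\dots,5s+9$ on $B_{3r}$.

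**Proof.** Replace the data by $\varepsilon f(rx)$ and $\varepsilon c\,g(rx)$, keeping the same notation. We may then take $c=r=1$; the change of variables is undone at the end. Write $F=[f,g]$ and $p=G(F)$, where $G(u^0,u)=u^0+|u_+|$. For small $\varepsilon$, the derivatives of $F$ of orders $1,\dots,5s+9$ are bounded by 1 on $B_3$. Put

$$q=4s,\qquad k=q+8,\qquad \lambda_j=2^{-j}\lambda_0,\qquad \Omega=\{x : |x|<7/4\}.$$

The constants $C$ below depend only on $n,m,s$. The number $\lambda_0>0$ is chosen small in terms of these constants.

*Step 1. A convex envelope.* For $x\in B_2$ let

$$\Phi(x)=\min_\zeta\big\{p(\zeta)+|\zeta-x|^q/\omega(x)\big\}.$$

The minimizer $\xi(x)$ is unique and continuous in $x$. Put $d=\xi(x)-x$ and $\rho(x)=|d|$. The optimality condition is

$$-q\rho^{q-2}d/\omega\in\partial p(\xi). \tag{13}$$

Hence $\rho(x)=0$ if and only if $x\in X_*$. By convexity, $\rho^q\le p(x)-p(\xi)\le\rho|e|$ for any $e\in\partial p(x)$, and $|e|=O(\varepsilon)$. So for small $\varepsilon$ we have $\rho<\lambda_0/4$ on $B_2$.

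The function $\rho$ varies slowly:

$$\rho(x')\le2\big(\rho(x)+|x-x'|\big). \tag{14}$$

Indeed, put $b=\rho(x)+|x-x'|$ and $\rho'=\rho(x')$. Using $\xi(x)$ as a trial point for $\Phi(x')$ and applying (13), we obtain

$$(\rho')^q\le p(\xi(x))-p(\xi(x'))+2b^q\le2qb^{q-1}(\rho'+b)+2b^q.$$

Since $q\ge8$, this implies $\rho'\le2b$.

Define

$$\gamma(x)=-q\rho^{q-2}d/\omega-\rho^q\nabla\omega/\omega^2,\qquad A_x(x')=\Phi(x)+\langle\gamma(x),x'-x\rangle.$$

Then

$$(q-1)\rho^{q-1}\le|\gamma|\le(2q+1)\rho^{q-1}. \tag{15}$$

For $x,x+v\in B_2$ we claim that

$$\tfrac18\rho(x)^q|v|^2\le\Phi(x+v)-A_x(x+v)\le C\big(\rho(x)+|v|\big)^{q-2}|v|^2. \tag{16}$$

The upper bound follows from Taylor's formula, with $\xi(x)$ as a trial point. For the lower bound, note that $|d|^q/\omega$ is jointly convex in $d\in R^n$ and $\omega>0$. Add its tangent inequality to the subgradient inequality given by (13), and use

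$$\omega(x+v)-\omega(x)=\langle\nabla\omega(x),v\rangle-|v|^2/8.$$

The terms containing $\xi(x+v)$ cancel, which leaves the lower bound in (16).

*Step 2. Approximation by formulas of finite order.* Let $T$ range over the polynomial maps from $R^n$ to $R^{1+m}$ of degree at most $k$. Put

$$\Phi_j^T(x')=\min_{|\zeta-x'|\le3\lambda_j}\big\{G(T(\zeta))+|\zeta-x'|^q/\omega(x')\big\},$$

$$e_j(x,T)=\Big(\lambda_j^{|\alpha|-k-1}\,\partial^\alpha(T-F)(x)\Big)_{|\alpha|\le k}.$$

The map $T\mapsto e_j(x,T)$ is an affine bijection whose determinant does not depend on $x$. Compose $e_j$ with a fixed smooth density supported in the unit ball, and normalize. This gives a probability density $\nu_j(x,T)$ in $T$, with a normalizing factor independent of $x$.

Suppose $|e_j(x,T)|\le1$. Then $|\partial^\alpha(T-F)(x)|$ is at most $\lambda_j^{k+1-|\alpha|}$ for $|\alpha|\le k$, and at most 1 for $k<|\alpha|\le k+s+1$. Hence $\|D_x^le_j\|\le C\lambda_j^{-l}$ on the support of $\nu_j$, and

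$$\int\|D_x^l\nu_j(x,T)\|\,dT\le C\lambda_j^{-l},\qquad 0\le l\le s+1.$$

For the same $T$, Taylor's formula gives $|T-F|\le C\lambda_j^{k+1}$ within distance $4\lambda_j$ of $x$.

Let $\kappa_j$ be a fixed even smooth probability density on $R^n$, rescaled to have support in the ball of radius $\lambda_j^4$. For $x\in\Omega$ define

$$V_j(x)=\iint\Phi_j^T(x')\,\kappa_j(x-x')\,\nu_j(x,T)\,dx'\,dT.$$

This is a $C^{s+1}$ function given by a formula of order $k$. Its gradient is given by a formula of order $k+1$.

Suppose $\rho(x)\le\lambda_j$. On the support of the integrand, (14) gives $\rho(x')\le3\lambda_j$, and therefore $|\Phi_j^T(x')-\Phi(x')|\le C\lambda_j^{k+1}$. The difference $V_j-\Phi*\kappa_j$ is the integral of $\Phi_j^T-\Phi$ against the same kernels. Differentiating the kernels, we get

$$\|D^l(V_j-\Phi*\kappa_j)(x)\|\le C\lambda_j^{q+9-4l},\qquad 0\le l\le s+1. \tag{17}$$

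Also $A_x*\kappa_j=A_x$, and (16) gives $|\Phi-A_x|\le C\lambda_j^{q+6}$ within distance $\lambda_j^4$ of $x$. Hence, with the affine function $A_x$ held fixed,

$$\|D^l(V_j-A_x)(x)\|\le C\lambda_j^{q+6-4l},\qquad 0\le l\le s+1. \tag{18}$$

If $\lambda_j/16\le\rho(x)\le\lambda_j$, then (14) gives $\rho(x')\ge\lambda_j/64$ within distance $\lambda_j^4$ of $x$. By (16),

$$\Phi(x'+v)+\Phi(x'-v)-2\Phi(x')\ge\rho(x')^q|v|^2/4.$$

Averaging this inequality and using (17) with $l=2$, we obtain, for small $\lambda_0$,

$$D^2V_j(x)\succeq C^{-1}\lambda_j^q\,I. \tag{19}$$

*Step 3. Choice of the scale.* Let $\chi:R^n\to[0,1]$ be smooth, equal to 1 on $B_1$ and to 0 outside $B_2$. Put

$$\chi_j=\chi\big((\lambda_j/4)^{1-q}\,\nabla V_j\big),\qquad \pi_j=\chi_0\chi_1\cdots\chi_j.$$

Consider the set where $\rho\le\lambda_j$. On this set, (15) and (18) show that $\chi_j=1$ if $\rho\le\lambda_j/8$, and $\chi_j=0$ if $\rho\ge\lambda_j/4$. On the same set, (18) and the chain rule give

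$$\|D^l\chi_j\|\le C\lambda_j^{3-4l},\qquad 1\le l\le s. \tag{20}$$

If $\rho(x)\ge\lambda_j/4$, then $\lambda_i/4\le\rho(x)\le\lambda_i$ for some $i\le j$, so $\pi_j(x)=0$. If $\rho(x)\le\lambda_j/4$, then $\chi_i(x)=1$ for all $i<j$. In particular, $\pi_j=\chi_j$ wherever $\rho\le\lambda_j$.

Now define

$$E=V_0+\sum_{j\ge0}\pi_j\,(V_{j+1}-V_j).$$

This is a formula of order $k+1=4s+9$. On $X_*$ all $\pi_j$ equal 1, so $E=\lim V_j=f_*$ by (18).

*Step 4. Smoothness and convexity.* The open sets $\Omega_j=\{x\in\Omega : \lambda_j/16<\rho(x)<\lambda_j/4\}$ cover $\Omega\setminus X_*$. On $\Omega_j$,

$$E=V_j+\pi_j(V_{j+1}-V_j)+\pi_{j+1}(V_{j+2}-V_{j+1}),$$

and (18), (19) hold for all three indices. By (18), the $l$-th derivatives of the two differences are $O(\lambda_j^{q+6-4l})$. Leibniz' rule and (20) give, for $0\le l\le s$,

$$D^lE=(1-\pi_j)D^lV_j+(\pi_j-\pi_{j+1})D^lV_{j+1}+\pi_{j+1}D^lV_{j+2}+O(\lambda_j^{q+9-4l}).$$

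The three coefficients are nonnegative and sum to 1. For $l=2$ the remainder is $O(\lambda_j^{q+1})$, which is smaller than the margin in (19). Using also (15) and (18), we conclude that on $\Omega\setminus X_*$

$$D^2E\succ0,\qquad \nabla E\ne0,\qquad |E-\Phi|\le C\rho^{q+6},\qquad \|D^lE\|\le C\rho^2\quad(1\le l\le s).$$

By (14), $\rho\le2\,\mathrm{dist}(x,X_*)$. Also $0\le\Phi-f_*\le2\,\mathrm{dist}(x,X_*)^q$. Thus $E-f_*$ and its derivatives up to order $s$ are $O(\mathrm{dist}(x,X_*)^2)$. Each of them, extended by zero to $X_*$, is differentiable there with zero derivative. Hence $E\in C^s(\Omega)$.

The Hessian of $E$ is positive semidefinite throughout $\Omega$, and its gradient vanishes exactly on $X_*$. So $E$ is convex and its set of minimizers is $X_*$. Finally, $E\le\Phi+1\le p+1$, and Lemma 2 provides the required function on $R^n$. This completes the proof.

**4. Restrictions that cannot be removed.** In Theorem 1, a single value of $y$ serves all problems that satisfy common bounds. The bounds involve the fourth derivative and the size of $X_*$, and the formula contains $x$ explicitly. We show that none of these features can be dropped, even for one linear constraint.

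Let $n=3$ and $m=1$. Write $x=[z,t]$ with $z\in R^1$, $t\in R^2$, and let $g(x)=z$. Put

$$f_1(x)=\beta(|x|^2-9),\qquad f_2(x)=\beta(z^2-9).$$

For an integer $N\ge1$ and $\delta>0$, let $\mathcal K_i(N,\delta)$ be the class of solvable problems (1) with $f=f_i+\varphi$, where $\varphi$ is a convex $C^\infty$ function satisfying

$$\|D^l\varphi\|\le\delta\ \text{ on } R^3,\qquad 1\le l\le N.$$

All these problems have a saddle point with $w_*\le\delta$. In $\mathcal K_1(N,\delta)$ the solution sets lie in a common ball. Therefore Theorem 1 gives one value of $y$ that is valid for the whole class $\mathcal K_1(4,\delta)$.

As $g$ and $y$ are now fixed, a formula takes the form $H(x)=\mathcal R(x,j^kf(x))$. We say that it *serves* a class if, for each problem in the class, $H$ is convex and differentiable and its set of minimizers is $X_*$.

**Theorem 3.** Let $k$, $N$ and $\delta>0$ be arbitrary.

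a) No continuous formula of order $k$ serves $\mathcal K_1(3,\delta)$.

b) No continuous formula of order $k$ without explicit dependence on $t$ serves $\mathcal K_1(N,\delta)$.

c) No continuous formula of order $k$ serves $\mathcal K_2(N,\delta)$.

**Proof.** Suppose that $\mathcal R$ serves the class in question. Let $U(z,t,v,a,\tau)$ be its value at the point $[z,t]$ on the derivatives of an affine function which has value $v$ at this point and gradient $[a,\tau]$. Note that $f_1$ and $f_2$ vanish near the set $|z|\le1$, $|t|\le1$.

We first show, in each of the three cases, that for a sufficiently small $\Delta>0$

$$U(z,0,v,a,0)\le\max_{|t|\le1}U(z,t,v,a',0)\qquad\text{if } |z|\le1,\ |a|\le\Delta,\ |a'|\le\Delta. \tag{21}$$

We change the slope from $a$ to $a'$ in $J$ steps of size $b=|a'-a|/J$. Let $\vartheta$ be the sign of $a'-a$, and put $\beta_{b,h}(u)=bh\,\beta(u/h)$. The $l$-th derivative of $\beta_{b,h}$ is $O(bh^{1-l})$ for $l\ge1$.

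*Case a).* We use steps orthogonal to the current position, as in the games of Spencer (1977) and Kohn and Serfaty (2006). Let $h=1/(2\sqrt J)$. Consider a state $[t,\tilde v,\tilde a,\tau]$ with

$$|t|^2\le1-1/J,\qquad |\tilde a|\le\Delta,\qquad \tau=bt/(2h).$$

Let $\ell$ be the affine function with value $\tilde v$ at $[z,t]$ and gradient $[\tilde a,\tau]$. Choose a unit vector $e\in R^2$ orthogonal to $t$ and put

$$\varphi(z',t')=\ell(z',t')+\sum_\pm\beta_{b,h}\big(\vartheta(z'-z)\pm\langle e,t'-t\rangle-h\big).$$

Since $b/h^2\le8\Delta$ and $|\tau|\le2\Delta$, the first three derivatives of $\varphi$ are $O(\Delta)$, uniformly in $J$. So the problem belongs to the class.

Near $[z,t]$ we have $\varphi=\ell$. Near $[z,t\pm2he]$ the function $\varphi$ is affine, with value $\tilde v+bh$ at that point and gradient $[\tilde a+\vartheta b,\tau\pm be]$. By convexity of $H$, for one of the two signs

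$$U(z,t,\tilde v,\tilde a,\tau)\le U(z,\,t\pm2he,\,\tilde v+bh,\,\tilde a+\vartheta b,\,\tau\pm be).$$

The new state again satisfies $\tau=bt/(2h)$, and $|t|^2$ has increased by $1/J$. Starting from $[0,v,a,0]$, after $J$ steps we reach a state with $|t|=1$, slope $a'$, value $v+|a'-a|h$ and $|\tau|\le2\Delta/\sqrt J$. Letting $J\to\infty$ and using continuity of $U$ gives (21).

*Cases b) and c).* Let $h=J^{-1/N}$, so that $bh^{1-l}\le2\Delta$ for $1\le l\le N$. Let $\ell(z')=\tilde v+\tilde a(z'-z)$ with $|\tilde a|\le\Delta$. For a unit vector $e\in R^2$ and $0<\eta\le1$, put

$$\varphi(z',t')=\ell(z')+\beta_{b,h}\big(\vartheta(z'-z)+\eta\langle e,t'\rangle+h\big).$$

This function and its translates in $t'$ define problems of the class. In case c) they are solvable, because for each $z'$ the last term vanishes when $\langle e,t'\rangle$ is sufficiently negative.

Let $u(\lambda)=\mathcal R(x,j^k\varphi(x))$ at $x=[z,\lambda e]$. The function $u$ is convex on $R^1$. In case c) it is a restriction of $H$ to a line. In case b) it is such a restriction on each interval of length 2, after a translation of $\varphi$.

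For $\lambda\le-2h/\eta$ we have $u(\lambda)=U(z,\lambda e,\tilde v,\tilde a,0)$, and this value does not depend on $\lambda$. In case b) this is the hypothesis. In case c), the solution set for $f=f_2+\ell$ contains a plane $z'=\mathrm{const}$. The corresponding convex function $H$ is constant on this plane, and hence on every parallel plane.

It follows that $u$ is nondecreasing. Comparing its constant value on the left with $u(0)$ and letting $\eta\to0$, we obtain

$$U(z,0,\tilde v,\tilde a,0)\le U(z,0,\tilde v+bh,\tilde a+\vartheta b,0).$$

Applying this $J$ times and letting $J\to\infty$ gives (21).

*The contradiction.* For $\varphi=v+az'$ with $-\Delta\le a\le0$, all points $[0,t]$ with $|t|\le1$ are solutions. So the minimum of $H$ equals $U(0,t,v,a,0)$ for each such $t$. By (21) it does not depend on $a\in[-\Delta,0]$. Denote it by $\psi(v)$. The function $\psi$ is continuous.

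For $\varphi\equiv v$ the function $H$ is convex and differentiable, hence of class $C^1$. Its gradient vanishes on the disc $z=0$, $|t|\le1$. Thus

$$\max_{|t|\le1}U(z,t,v,0,0)=\psi(v)+o(z)\qquad\text{as } z\downarrow0.$$

On the other hand, $U(z,0,v,-\Delta,0)$ is a value of $H$ for $\varphi=v+\Delta z-\Delta z'$, so it is at least $\psi(v+\Delta z)$. By (21),

$$\psi(v+\Delta z)\le\psi(v)+o(z).$$

The upper right Dini derivative of the continuous function $\psi$ is therefore nowhere positive, and $\psi$ is nonincreasing.

Finally take $\varphi=(\Delta/2)\,\beta(2z'+1)$. The point $[-1,0]$ is a solution and $[0,0]$ is not. Exactness and (21) give

$$U(-1,0,0,0,0)<U(0,0,\Delta/2,\Delta,0)\le\psi(\Delta/2).$$

The left side equals $\psi(0)$, because $[-1,0]$ is also a solution for $\varphi\equiv0$. Hence $\psi(0)<\psi(\Delta/2)$, a contradiction. This completes the proof.

Part b) covers every continuous formula built only from the values of $f$ and $g$ and finitely many of their derivatives at $x$. So the loss of convexity in functions of Fletcher's type cannot be repaired, uniformly on such a class, by a better multiplier estimate or by higher derivatives.

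**5. Summary and concluding remarks.** A convex program with $C^4$ data, a saddle point and a bounded solution set is equivalent to one unconstrained minimization of an explicit differentiable convex function. With smoother data, the auxiliary function can have any prescribed finite smoothness. Bounds on four derivatives are enough to choose the parameters of the first construction, while bounds on three are not enough for any continuous formula of finite order.

The proofs of Theorems 1 and 2 remain valid when $R^m_+$ is replaced by a closed convex cone $\mathcal C$ such that $\langle w,g\rangle$ is convex for all $w\in\mathcal C$. The constraint is then $\langle w,g(x)\rangle\le0$ for all $w\in\mathcal C$, and the positive part of a vector in $R^m$ means its projection onto $\mathcal C$. This includes linear equations and convex second-order cone and semidefinite constraints.

Theorem 2 is an existence result. Its formula is not meant for computation, and we have not tried to minimize its order. Theorem 3 concerns parameters that serve a whole class, and does not exclude a parameter chosen separately for each problem from finer information. The numerical behaviour of the function (7) remains to be studied.
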